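# Location and Capacity Planning of M/G/1 Facilities: An Exact Condition for Compact Conic Reformulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the design of a network of congested facilities, each an M/G/1 queue with a continuous service rate and a rate-dependent service-time variance. Ahmadi-Javid, Berman and Hoseinpour (2018) reformulated this problem as a mixed-integer second-order cone program (MISOCP). They assumed that the standard deviation of the service time is a convex, conic-representable function of the rate. We replace this assumption by a necessary and sufficient one: the variance function must be semialgebraic and satisfy an explicit differential inequality. Whenever a reformulation exists, one exists with a bounded number of auxiliary variables per facility, regardless of the number of demand zones. Polynomially many valid constraints bring its relaxation arbitrarily close to the convex hull of each facility. If the service rates may be optimized out, semialgebraicity alone suffices. The method also covers G/G/1 facilities with phase-type distributions.

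**Keywords:** Service system design; Congested facility location; M/G/1 and G/G/1 queues; Second-order cone programming; Mixed-integer representability.

## 1 Introduction

This paper is concerned with service systems in which demand zones send Poisson streams of customers to immobile facilities. A planner opens facilities, assigns the zones, and chooses a service rate for each open facility. The expected congestion is not jointly convex in the assigned demand and the service rate, so it is not evident when the problem can be given to a mixed-integer convex solver.

When the rates come from a finite list, conic formulations were developed by Góez and Anjos (2019) and by Ahmadi-Javid and Hoseinpour (2022). For continuous rates and exponential service, the congestion constraint is a rotated cone in binary and unbounded continuous variables. Its convex hull was described by Atamtürk and Gómez (2020); see also Kılınç-Karzan et al. (2021). Recently, Blanco and Martínez-Antón (2026) gave exact conic models for networks with exponential and hyperexponential service.

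To our knowledge, the most general result for continuous rates remains Theorem 1 of Ahmadi-Javid, Berman and Hoseinpour (2018), hereafter ABH. Let $v(\mu)$ be the service-time variance at rate $\mu$. That theorem gives an MISOCP provided the constraint $\sqrt{v(\mu)}\le\sigma$ is second-order cone (SOC) representable. With $n$ zones, it uses $n$ product variables and $4n$ linking inequalities per facility. Its hypothesis forces $\sqrt v$ to be convex, which already fails for a facility that mixes an automated and a manual procedure (Example 1).

The contributions of this paper are the following.

1. We determine exactly which variance functions admit an MISOCP reformulation, and which admit one without new integer variables (Theorem 1).
2. For all these functions, the assignment variables need to enter through only two aggregates. The rest of the formulation has size independent of $n$. Under the hypothesis of ABH, the construction is explicit (Proposition 1).
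3. A polynomial-size system of valid constraints approximates the convex hull of each facility (Theorem 2). In contrast, the relaxation in ABH's Theorem 1 can be weaker than the hull bound by an arbitrarily large factor.
4. If the rates are optimized out, every semialgebraic congestion function gives a compact MISOCP (Theorem 3). We also answer ABH's question on G/G/1 queues for phase-type distributions in the scale model (Proposition 2).

The main external tool is Scheiderer's (2024) theorem on convex hulls of space curves. For a fixed assignment, SOC representability of a convex semialgebraic congestion function already follows from Scheiderer (2021). Enumerating assignments, however, gives a formulation of size exponential in $n$. The work here lies in making one fixed system serve all assignments.

Section 2 presents the model, and Section 3 proves the main theorem. Section 4 treats special cases, Section 5 strengthens the relaxation, and Section 6 considers general congestion functions. Section 7 concludes. Appendix A lists the conventions and known facts used.

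## 2 Problem statement and model

Let $I$ be the set of sites and $J=\{1,\dots,n\}$ the set of zones. Zone $j$ has demand rate $\lambda_j>0$, and $\Lambda=\sum_j\lambda_j$. The decision variables are:

- $x_i\in\{0,1\}$, indicating that site $i$ is open;
- $y_{ij}\in\{0,1\}$, indicating that zone $j$ is assigned to site $i$;
- $\mu_i$, the service rate at site $i$;
- $z_i$, an upper bound on the expected number of customers at site $i$.

With nonnegative establishment, service, waiting and travel costs, the problem of ABH is

$$\min\ \sum_{i\in I}\Big(ec_i\,x_i+sc_i\,\mu_i+wc_i\,z_i+\sum_{j\in J}tc_{ij}\lambda_jy_{ij}\Big)\tag{1}$$

$$\text{s.t.}\quad \sum_{i\in I}y_{ij}=1\quad (j\in J),\qquad (x_i,y_i,\mu_i,z_i)\in X_i\quad(i\in I).\tag{2}$$

We define $X_i$ for one facility and drop the index $i$. The admissible rates form the interval $D=\{\mu\in\mathbb R:m\le\mu\le M\}$, where $0<m\le M\le\infty$. The variance function $v:D\to[0,\infty)$ is bounded. Both assumptions hold in the setting of ABH's Theorem 1; see their Section 2 and their condition (15). Put

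$$h(\mu)=\frac{\mu}{2}\Big(v(\mu)+\frac1{\mu^2}\Big),\qquad\text{so that}\qquad \frac1{2\mu}\le h(\mu)\le c_0\mu\tag{3}$$

for some constant $c_0$. For a load $0\le\lambda<\mu$, the Pollaczek–Khinchine formula gives the individual and total expected waiting times

$$W(\lambda,\mu)=\frac1\mu+\frac{\lambda h(\mu)}{\mu-\lambda},\qquad WT(\lambda,\mu)=\lambda W(\lambda,\mu).\tag{4}$$

Let
$$E(\lambda)=\{(\mu,z):\mu\in D,\ \mu>\lambda,\ z\ge WT(\lambda,\mu)\}.$$
The *facility set* $X$ consists of the points $(0,0,0,z)$ with $z\ge0$ and the points $(1,y,\mu,z)$ with $y\in\{0,1\}^n$ and $(\mu,z)\in E(\sum_j\lambda_jy_j)$.

A *formulation* of $X$ is a finite system of SOC constraints, in continuous and binary variables, whose solution set projects onto $X$. Formulations of the sets $X_i$ turn (1)–(2) into an MISOCP. They remain valid when side constraints are added, such as a budget on the rates or a limit on congestion.

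## 3 MISOCP reformulation

**Theorem 1.** The following statements are equivalent.

(a) For every $n$ and all demand rates, $X$ has a formulation.

(b) The function $v$ is semialgebraic and, for all but finitely many $\mu\in D$,

$$2(1-\rho)^3+\rho\mu\Big[(1-\rho)^2\mu^2h''(\mu)-2(1-\rho)\mu h'(\mu)+2h(\mu)\Big]\ge0\qquad\text{for all }\rho\in[0,1].\tag{5}$$

(c) There is a constant $N$, depending only on $v$ and $D$, with the following property. For every $n$ and all demand rates, $X$ has a formulation consisting of

$$y_j\le x\quad(j\in J),\qquad\lambda=\sum_j\lambda_jy_j,\qquad\sqrt{\sum_j\lambda_jy_j^2}\le\alpha,\tag{6}$$

and a system of size at most $N$ in $x,\alpha,\lambda,\mu,z$ and auxiliary variables.

Suppose these statements hold. Then all auxiliary variables can be taken continuous, for all demand rates, if and only if $W(\lambda,\cdot)$ is convex on $D\cap(\lambda,\infty)$ for every $\lambda>0$. This is always the case when $v$ is continuously differentiable.

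Differentiating (4) shows that the left side of (5) equals $(\mu-\lambda)^3\,\partial_\mu^2W(\lambda,\mu)$ at $\lambda=\rho\mu$. Thus (5) says that the waiting time is locally convex in the rate at every load.

The proof needs three lemmas. As in ABH and Atamtürk and Gómez (2020), we use $y_j^2=y_j$, so that (6) gives $\alpha\ge\sqrt\lambda$. We also impose the reverse inequality $\alpha^2\le\lambda$, which is convex. This places $(\alpha,\lambda)$ on a parabola, where products with $\lambda$ become conic.

**Lemma 1.** Let $\alpha=\sqrt\lambda$ and $Q>0$. The SOC constraints

$$s^2\le pu,\qquad(Q\alpha-s)^2\le(Q-p)(Q\lambda-u)\tag{7}$$

have a solution $s$ if and only if $0\le p\le Q$ and $u=\lambda p$.

**Proof.** If $0\le p\le Q$ and $u=\lambda p$, take $s=\alpha p$. Conversely, (7) includes $0\le p\le Q$ and implies that the quadratics
$$\phi_1(t)=pt^2-2st+u,\qquad\phi_2(t)=(Q-p)t^2-2(Q\alpha-s)t+Q\lambda-u$$
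are nonnegative on $\mathbb R$. Their sum is $Q(t-\alpha)^2$. Hence $\phi_1(\alpha)=\phi_1'(\alpha)=0$, which gives $s=\alpha p$ and $u=\lambda p$. ∎

For $|p|\le Q$, the lemma is applied to $p+Q$, $u+Q\lambda$ and $2Q$.

Let $S(\lambda)$, $0\le\lambda\le\Lambda$, be a family of sets. A *lift* of this family is an SOC-representable set $\hat S$ of points $(\alpha,\lambda,\xi)$ with $\alpha^2\le\lambda$, whose section at $(\sqrt\lambda,\lambda)$ is $S(\lambda)$ for every $\lambda\in[0,\Lambda]$. By Lemma 1, a lift may use products of $\lambda$ with bounded variables. Each product adds a constant to the size.

**Lemma 2.** Let $\hat S_1,\dots,\hat S_K$ be lifts of families with $\bigcup_kS_k(\lambda)=E(\lambda)$. Add to (6) the system

$$(\alpha,\lambda,\mu,z')=\sum_k\xi_k,\qquad\xi_k\in\theta_k\hat S_k,\qquad\sum_k\theta_k=x,\qquad\theta\ge0,\qquad z\ge z'.\tag{8}$$

With binary $\theta$, this is a formulation of $X$. With continuous $\theta$, the same holds with $E(\lambda)$ replaced by its convex hull.

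**Proof.** The system is conic by Fact 3. If $x=0$, it says that $y=0$, $\mu=0$ and $z\ge0$.

Let $x=1$. Then $(\alpha,\lambda)$ is a convex combination of points of the convex set $\{\alpha^2\le\lambda\}$. Together with (6), this gives $\alpha=\sqrt\lambda$, so $(\alpha,\lambda)$ is an extreme point of that set. Therefore every $\xi_k/\theta_k$ with $\theta_k>0$ begins with $(\sqrt\lambda,\lambda)$, and its remaining coordinates lie in $S_k(\lambda)$. Conversely, any such points and weights solve (8). ∎

The next lemma deals with a denominator whose zero moves with the load. It uses the change of variables of Charnes and Cooper (1962). He, Liu and Tawarmalani (2025) use the same projective idea to relate fractional functions to moment hulls.

Let $f$ be semialgebraic on an open interval $P$, and let $C_f$ be the closed convex hull of the curve $\{(\nu,\nu^2,f(\nu)):\nu\in P\}$. By Fact 2, $C_f$ is SOC-representable. Denote by $\mathcal M(f,\beta)$ the system

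$$p_0>0,\qquad(p_1,p_2,p_3)\in p_0C_f,\qquad p_1-\beta p_0=1,\qquad p_2-\beta p_1=\mu.\tag{9}$$

**Lemma 3.** Let $\mu\in P$ and $\mu>\beta$. Then $p^*=(1,\mu,\mu^2,f(\mu))/(\mu-\beta)$ solves $\mathcal M(f,\beta)$. If $T$ is an affine function with
$$\gamma_0+\gamma_1f(\nu)\ge(\nu-\beta)T(\nu)\qquad\text{for all }\nu\in P,$$
then every solution satisfies $\gamma_0p_0+\gamma_1p_3\ge T(\mu)$.

**Proof.** The first claim follows by substitution. Write $T(\nu)=T_0+T_1\nu$. The assumed inequality is affine in $(\nu,\nu^2,f(\nu))$, so it holds on $C_f$. Multiplying by $p_0$ gives
$$\gamma_0p_0+\gamma_1p_3\ge T_0(p_1-\beta p_0)+T_1(p_2-\beta p_1)=T(\mu).\qquad∎$$

**Proof of Theorem 1.** Clearly (c) implies (a).

*Statement (a) implies (b).* Take $n=1$ and fix $x=y_1=1$. Fixing the remaining binary variables shows that $E(\lambda_1)$ is a finite union of convex semialgebraic sets. The choice $\lambda_1=m/2$ shows that $W(m/2,\cdot)$, and hence $v$, is semialgebraic on $D$. In particular, $v$ is $C^2$ outside a finite set.

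Suppose (5) fails at an interior point $\mu_0$ outside this set. By continuity it fails for some $\rho\in(0,1)$. Take $\lambda_1=\rho\mu_0$. Then $WT(\lambda_1,\cdot)$ is strictly concave near $\mu_0$. Two distinct points of this concave arc lie in the same convex piece of $E(\lambda_1)$, but their midpoint lies below the graph. This is a contradiction. (This is the midpoint argument of Lubin, Vielma and Zadik (2022).)

*Statement (b) implies (c).* By Lemma 2, it suffices to write $E(\lambda)$ as a union of families having lifts, with their number and sizes independent of the demands. Put
$$r=\sqrt h,\qquad g(\mu)=h(\mu)-1/\mu.$$

By Fact 1, $D$ splits into finitely many points and open intervals such that, on each interval, $r$ is $C^2$, (5) holds, and $r$ is convex or concave. A positive concave function on $(a,\infty)$ is nondecreasing. So if $r$ is concave there, then $g\ge0$ for large arguments. After further subdivision, each piece $P$ is of one of two types:

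- *Type 1:* $P$ is a point, or $r$ is convex on $P$.
- *Type 2:* $P=(a,b)$, $r$ is concave on $P$, and either $b\le2a$, or $b=\infty$ and $g\ge0$ on $P$.

We describe the part of $E(\lambda)$ with $\mu\in P$. Each system below is understood to include $\mu\in P$ and $\alpha^2\le\lambda$, and is analyzed at $\alpha=\sqrt\lambda$.

*Step 1: pieces of Type 1.* Here $r$ is bounded. This is clear if $P$ is bounded. Otherwise $r$ is convex and $O(\sqrt\mu)$ by (3), hence nonincreasing.

Let $\Gamma$ be the closed convex hull of the graph of $r$ over $P$, which is SOC-representable by Fact 2. For $\mu\in P$, the least $\sigma$ with $(\mu,\sigma)\in\Gamma$ is $r(\mu)$, by the tangent inequality when $P$ is an interval. Consider

$$\mu>\lambda,\quad(\mu,\sigma)\in\Gamma,\quad u=\lambda\sigma,\quad u^2\le t(\mu-\lambda),\quad\alpha^2\le\rho\mu,\quad z\ge\rho+t.\tag{10}$$

The least feasible $z$ is $\lambda/\mu+\lambda^2h(\mu)/(\mu-\lambda)=WT(\lambda,\mu)$. It is attained at $\sigma=r(\mu)$, which is bounded. So (10) defines a lift.

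*Step 2: bounds on a piece of Type 2.* We claim that for some constant $c>0$,

$$r\ge1/c,\qquad|r'|\le c,\qquad r''\ge-2c\qquad\text{on }P.\tag{11}$$

The first bound follows from (3), using that $r$ is nondecreasing if $b=\infty$.

For the second, let $W_0=W(m/2,\cdot)$. It is bounded on bounded subsets of $P$ and is convex on $P$ by (5). Hence $W_0'$ is bounded above near $a$, and bounded below near $b$ if $b<\infty$. The identity
$$h=(2/m)(\mu-m/2)(W_0-1/\mu)$$
transfers these one-sided bounds to $h'$, and then to $r'=h'/(2r)$. If $b=\infty$, then $r'\ge0$. Since $r'$ is nonincreasing, it is bounded on $P$.

For the third, (5) at $\rho=1/2$ reads
$$h''\ge4h'/\mu-8h/\mu^2-2/\mu^3.$$
The right side is bounded below, since $\mu\ge m$, $h=O(\mu)$ and $h'=2rr'=O(\sqrt\mu)$. Thus $r''=(h''-2r'^2)/(2r)$ is bounded below, and (11) follows.

Now fix $\eta>0$ so small that

$$\frac c\delta-\frac1{c\delta^2}\le-c\qquad\text{for }0<\delta\le2\eta.\tag{12}$$

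We treat the ranges $\mu-\lambda\ge\eta$ and $0<\mu-\lambda\le\eta$ separately.

*Step 3: Type 2, away from saturation.* Consider

$$\mu-\lambda\ge\eta,\qquad\mathcal M(g,\lambda),\qquad w=p_0+\lambda p_3,\qquad z\ge\lambda w.\tag{13}$$

Since $W(\lambda,\nu)=(1+\lambda g(\nu))/(\nu-\lambda)$, the solution $p^*$ of Lemma 3 gives $w=W(\lambda,\mu)$. At this solution the variables multiplied by $\lambda$ are bounded. Indeed, $0<p_0\le1/\eta$, $0<p_1\le1+\Lambda/\eta$ and $|p_3|\le(c_0+m^{-2})p_1$, and hence $w$ is bounded too.

It remains to show that no solution has a smaller $w$. Let $T$ be the tangent to $W(\lambda,\cdot)$ at $\mu$. By Lemma 3, it suffices to prove

$$1+\lambda g(\nu)\ge(\nu-\lambda)T(\nu)\qquad\text{for all }\nu\in P.\tag{14}$$

For $\nu>\lambda$, this is the convexity of $W(\lambda,\cdot)$ on $P\cap(\lambda,\infty)$, which follows from (5).

Now let $\nu\le\lambda$. The left side of (14) is nonnegative. This is clear if $g\ge0$ on $P$. Otherwise $\lambda<b\le2a<2\nu$, and $g(\nu)\ge-1/(2\nu)$ by (3).

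For the right side, let $R$ be the tangent to $r$ at $\mu$, and let $\kappa=r(\mu)/(\mu-\lambda)$. Comparing values and slopes at $\mu$ shows that
$$T(\nu)=\frac{2\mu-\nu}{\mu^2}+\lambda\big[2\kappa R(\nu)+\kappa^2(\lambda-\nu)\big].$$
Concavity gives $R(\nu)\ge r(\nu)>0$, so $T(\nu)>0$. The right side of (14) is therefore nonpositive. This proves (14), so (13) defines a lift.

*Step 4: Type 2, near saturation.* Here the solution $p^*$ of Step 3 is unbounded, so we shift the pole. Write
$$d=\mu-\lambda\in(0,\eta],\qquad\beta=\lambda-\eta,\qquad\delta=\mu-\beta=d+\eta.$$
Let $T$ be the tangent at $\mu$ to $r(\nu)/(\nu-\beta)$. By (11) and (12), its slope satisfies
$$T_1=r'(\mu)/\delta-r(\mu)/\delta^2\le-c.$$
Taylor's theorem and $r''\ge-2c$ then give, for all $\nu\in P$,
$$(\nu-\beta)T(\nu)=r(\mu)+r'(\mu)(\nu-\mu)+T_1(\nu-\mu)^2\le r(\nu).$$
By Lemma 3, the least $p_3$ in $\mathcal M(r,\beta)$ is $r(\mu)/\delta$. It is attained at $p^*$, which is bounded because $\delta>\eta$ and $\mu\le\Lambda+\eta$. Consider

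$$\begin{gathered}0<d\le\eta,\qquad\mathcal M(r,\lambda-\eta),\qquad u=\lambda p_3,\\ 2\eta\le(1+\omega)\delta,\qquad\omega^2\le1-4\eta e,\qquad u^2\le te,\qquad\alpha^2\le\rho\mu,\qquad z\ge\rho+t.\end{gathered}\tag{15}$$

The least feasible $\omega$ is $(\eta-d)/(\eta+d)\ge0$, so the largest feasible $e$ is $d/\delta^2$. The least feasible $t$ is therefore
$$\frac{\lambda^2r(\mu)^2}{\delta^2}\cdot\frac{\delta^2}{d}=\frac{\lambda^2h(\mu)}{d},$$
and the least feasible $z$ is $WT(\lambda,\mu)$. So (15) defines a lift.

The pieces, the numbers $\eta$, and the sets $\Gamma$, $C_g$ and $C_r$ depend only on $v$ and $D$. The demands affect only the bounds $Q$ in Lemma 1, through $\Lambda$. This proves (c).

*The last assertions.* If every $W(\lambda,\cdot)$ is convex, then every $E(\lambda)$ is convex, and Lemma 2 allows continuous $\theta$. Conversely, a formulation for $n=1$ with only continuous auxiliary variables exhibits $E(\lambda_1)$ as a projection of a convex set. Finally, if $v$ is $C^1$, then $\partial_\mu W$ is continuous and, by (5), nondecreasing between finitely many exceptional points. Hence it is nondecreasing throughout. ∎

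## 4 Special cases

Under the hypothesis of ABH, neither the partition nor Fact 2 is needed.

**Proposition 1.** Suppose that $\Sigma=\{(\mu,\sigma):\mu\in D,\ \sigma\ge\sqrt{v(\mu)}\}$ is SOC-representable. Let $Q>0$ satisfy $Q\ge\sup\sqrt v$. Then a lift of $E(\lambda)$ is given by

$$\begin{gathered}(\mu,\sigma)\in\Sigma,\qquad\alpha^2\le\lambda,\qquad\alpha^2\le\rho\mu,\qquad\rho^2+u^2\le2(1-\rho)(z-\rho),\\ s^2\le\sigma u,\qquad(Q\alpha-s)^2\le(Q-\sigma)(Q\lambda-u).\end{gathered}\tag{16}$$

**Proof.** At $\alpha=\sqrt\lambda$, Lemma 1 gives $u=\lambda\sigma$. The remaining constraints say that $\sigma\ge\sqrt{v(\mu)}$, $\lambda/\mu\le\rho<1$, and
$$z\ge\rho+\frac{\rho^2+\lambda^2\sigma^2}{2(1-\rho)}.$$
The right side is nondecreasing in $\rho$ and $\sigma$. At their least values it equals $WT(\lambda,\mu)$. ∎

Thus the $n$ product variables and $4n$ linking inequalities of ABH are replaced by a fixed number of variables and small cones. This applies, in particular, to their whole location-scale family $v(\mu)=\sum_l\delta_l^2\mu^{-2l}$.

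**Example 1.** An automated procedure takes time $t_1>0$ and a manual one takes time $t_2>t_1$. The planner chooses the probability that a customer receives the automated one. Then $D=[1/t_2,1/t_1]$ and
$$v(\mu)=\Big(\frac1\mu-t_1\Big)\Big(t_2-\frac1\mu\Big),\qquad h(\mu)=\frac{t_1+t_2-t_1t_2\mu}{2}.$$
The function $\sqrt v$ is positive inside $D$ and vanishes at both ends, so ABH's theorem does not apply. Splitting $D$ into finitely many intervals does not help, because $\sqrt v$ has infinite slope at its zeros. However, $h''=0$ and $h'<0$, so (5) holds. Theorem 1 gives a formulation with no additional integer variables.

**Example 2.** At $\rho=1/2$, condition (5) is equivalent to
$$\mu^4v''-2\mu^3v'+4\mu^2v+18\ge0.$$
Take $v(\mu)=1-(\mu-3)^2$ on $D=[3,4]$. The left side equals $-108$ at $\mu=3$, so it is negative on an interval. Hence, for suitable demands, $X$ has no formulation of any size, although $v$ is a decreasing polynomial.

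## 5 Valid constraints and relaxation strength

Theorem 1 concerns exactness and size, and makes no claim about the continuous relaxation. We now strengthen the relaxation by placing copies of the fixed system at the terminal states of a dynamic program.

Formulations from dynamic programs go back to Martin, Rardin and Campbell (1990); see Davarnia and van Hoeve (2021) for nonlinear problems. The rounding is the usual one from knapsack approximation schemes. Let $X^\varepsilon$ be the facility set for the demands $(1-\varepsilon)\lambda_j$. Since $E(\lambda)$ shrinks as $\lambda$ grows, $X\subseteq X^\varepsilon$.

**Theorem 2.** Assume statement (b) of Theorem 1 and let $0<\varepsilon<1$. There is a continuous SOC system of size $O(\varepsilon^{-1}n^3\log 2n)$ whose projection $Y$ satisfies
$$\operatorname{conv}X\subseteq Y\subseteq\operatorname{conv}X^\varepsilon.$$
If the demands are integers, there is a system of size $O(n\Lambda)$ whose projection is $\operatorname{conv}X$. The implied constants depend only on $v$ and $D$.

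**Proof.** Let $q=1+\varepsilon/n$, and let $[t]$ denote the largest integer power of $q$ not exceeding $t$. Build a layered network from the source $(0,0)$. Each reachable node $(j-1,l)$ has a rejecting arc to $(j,l)$ and an accepting arc to $(j,[l+\lambda_j])$.

Paths to the last layer correspond to vectors $y\in\{0,1\}^n$. Each step loses a factor of at most $q$, and $q^{-n}\ge1-\varepsilon$. So the final label $l$ of a path satisfies

$$(1-\varepsilon)\sum_j\lambda_jy_j\le l\le\sum_j\lambda_jy_j.\tag{17}$$

Every nonzero label lies in $[\lambda_j/3,\,n\lambda_j]$, where $\lambda_j$ is the largest demand accepted so far. Each layer therefore has $O(\varepsilon^{-1}n^2\log2n)$ nodes.

Send a nonnegative flow of value $x\in[0,1]$ through the network. Let $y_j$ be the total flow on the accepting arcs of layer $j$, and let $\varphi_l$ be the flow reaching $(n,l)$. Impose

$$(\mu_l,z_l)\in\varphi_l\operatorname{conv}E(l),\qquad\mu=\sum_l\mu_l,\qquad z\ge\sum_lz_l.\tag{18}$$

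Each membership in (18) has bounded size. It is obtained from a copy of (8) with continuous $\theta$ and with $(x,\alpha,\lambda)=\varphi_l(1,\sqrt l,l)$, by the extreme-point argument of Lemma 2.

A point of $X$ with $x=1$ is feasible: use its own path and the upper bound in (17). Points with $x=0$ use the zero flow. Since $Y$ is convex, $\operatorname{conv}X\subseteq Y$.

Conversely, take any solution and decompose its flow into paths. To a path ending at $l$, attach the pair $(\mu_l,z_l)/\varphi_l\in\operatorname{conv}E(l)$. By the lower bound in (17), this gives a point of $\operatorname{conv}X^\varepsilon$. Average these points with the path weights, give weight $1-x$ to the origin, and increase $z$ if necessary. This recovers the solution, so $Y\subseteq\operatorname{conv}X^\varepsilon$.

For integer demands, omit the rounding. ∎

Adding this system to the formulation of Theorem 1 preserves exactness. Let $B$ be the *hull bound*, that is, the value of (1)–(2) with each $X_i$ replaced by $\operatorname{conv}X_i$.

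**Corollary 1.** Suppose that every $v_i$ is nonincreasing and satisfies (b), and that every $M_i=\infty$. Then the strengthened MISOCP has continuous relaxation value at least $(1-\varepsilon)^2B$.

**Proof.** Write
$$WT=\rho+\frac{\rho^2+\lambda^2v(\mu)}{2(1-\rho)},\qquad\rho=\lambda/\mu.$$
Dividing both $\lambda$ and $\mu$ by $1-\varepsilon$ multiplies this by at most $(1-\varepsilon)^{-2}$. Hence the linear map
$$(x,y,\mu,z)\mapsto\big(x,\ y,\ \mu/(1-\varepsilon),\ z/(1-\varepsilon)^2\big)$$
sends $X^\varepsilon$ into $X$. It preserves the assignment constraints and multiplies the objective by at most $(1-\varepsilon)^{-2}$. ∎

**Remark 1.** The relaxation in ABH's Theorem 1 has no such guarantee. Take one zone of unit demand and $k$ sites, with $D=[1,\infty)$, $v\equiv k$, $ec=tc=0$ and $sc=wc=1$. The inequality $z_i\ge ky_{i1}/2$ is valid for $X_i$, so $B\ge k/2$. In their notation, the point
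$$x_i=y_{i1}=\tfrac1k,\quad\mu_i=\tfrac2k,\quad\rho_i=\tfrac1{2k},\quad\sigma_i=\sqrt k,\quad u_{i1}=\tfrac1{\sqrt k},\quad t_i=\rho_i^2+u_{i1}^2$$
is feasible for their relaxation whenever $Q_i\ge\sqrt k$. Its cost is $7/2+1/(4k)<4$.

## 6 General congestion functions

Condition (5) is needed because $X$ keeps the service rate as a free variable. In (1)–(2) as written, that variable can be eliminated. ABH did this for the variance function $\mu^{-2}$. They noted in their Remark 2 that the calculation becomes unworkable for its constant multiples. The next theorem requires no closed form and no convexity.

**Theorem 3.** At each site, let $WT_i$ be any nonnegative semialgebraic function on a semialgebraic set of admissible pairs $(\lambda,\mu)\in\mathbb R_+^2$. Then (1)–(2) is equivalent to an MISOCP whose only integer variables are $x$ and $y$. The equivalence means that each $(x,y)$ has the same infimal cost in both problems. Each site needs only (6) and a system whose size is independent of the zones and their demands.

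**Proof.** For one site, let
$$G(\lambda)=\inf\{sc\,\mu+wc\,WT(\lambda,\mu):(\lambda,\mu)\text{ admissible}\}.$$
This function is nonnegative and semialgebraic. Split its domain into finitely many points and intervals $P$ on which it is continuous. Let $C_P$ be the closed convex hull of
$$\{(\sqrt t,\ t,\ G(t)):t\in P\}.$$
This set is SOC-representable by Fact 2, and its points satisfy $\alpha^2\le\lambda$.

Fix $\lambda\in P$ and $\varepsilon>0$. Since $G$ is nonnegative and continuous at $\lambda$ relative to $P$, there is an $L$ such that
$$G(t)\ge G(\lambda)-\varepsilon-L(\sqrt t-\sqrt\lambda)^2\qquad\text{for all }t\in P.$$
This inequality is affine in $(\sqrt t,t,G(t))$, so it holds on $C_P$. Letting $\varepsilon\to0$ shows that the least $z'$ with $(\sqrt\lambda,\lambda,z')\in C_P$ is $G(\lambda)$.

The constraints $\lambda\in P$, $(\alpha,\lambda,z')\in C_P$ and $z\ge z'$ thus define a lift. Its section is $[G(\lambda),\infty)$ for $\lambda\in P$ and is empty otherwise. For each $\lambda$, the union of these sections over $P$ is convex. So the argument of Lemma 2 applies with continuous $\theta$ and without the coordinate $\mu$. The resulting variable $z$ replaces the service and waiting costs of the site in (1). ∎

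The rates are recovered afterwards by one univariate minimization per open facility.

We finally turn to G/G/1 facilities, which ABH left open. In the scale model, interarrival and service times are independent copies of $A/\lambda$ and $S/\mu$. Here $A$ and $S$ are fixed nonnegative random variables with mean one and finite variance, so the merged demand is modeled as a renewal stream of fixed shape. Then $WT(\lambda,\mu)=\ell(\lambda/\mu)$ for a function $\ell$ on $[0,1)$.

**Proposition 2.** If $\ell$ is semialgebraic, then $X$ has a formulation as in Theorem 1(c), with continuous auxiliary variables. This holds whenever $A$ and $S$ are of phase type. For D/M/1 facilities with $m<M$, there are demands for which $X$ has no formulation.

**Proof.** Lindley's formula and Little's law give
$$\ell(\rho)=\rho+\mathbb E\sup_{k\ge0}\sum_{i=1}^k(\rho S_i-A_i).$$
So $\ell$ is convex and nondecreasing, with $\ell(0)=0$. Let $\Gamma$ be the closed convex hull of its graph. By Fact 2, the constraints
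$$\mu\in D,\quad\alpha^2\le\lambda,\quad\alpha^2\le\rho\mu,\quad\rho<1,\quad(\rho,z')\in\Gamma,\quad z\ge z'$$
are conic. They define a lift of $E(\lambda)$, and Lemma 2 applies with $K=1$.

For phase-type distributions, the queue is a quasi-birth-and-death process whose generator blocks are linear in $(\lambda,\mu)$. By the matrix-geometric theorem (Neuts, 1981), the stationary vector of level $k\ge1$ is $\pi_1R^{k-1}$. Here $R$ is the minimal nonnegative solution of a quadratic matrix equation in these blocks. The vectors $\pi_0,\pi_1$ are the unique solution of a linear system with coefficients rational in $R$ and the blocks. Hence $\ell=\pi_1(I-R)^{-2}\mathbf 1$ is semialgebraic by Fact 1.

For D/M/1, we have $\ell(\rho)=\rho/(1-\chi)$, where $\chi\in(0,1)$ solves $\ln\chi=-(1-\chi)/\rho$. A formulation for $n=1$ and $\lambda_1=m/2$ would make $\ell$ semialgebraic on an interval. The injective function $\chi(\rho)$ would then be semialgebraic, and so would the logarithm on some interval. This is false. ∎

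## 7 Concluding remarks

This paper characterizes the variance functions for which an M/G/1 facility with a continuous service rate has an exact mixed-integer SOC formulation. Whenever one exists, a single cone in the assignment variables and a fixed conic system suffice, besides the linear constraints in (6). The relaxation can be brought close to the convex hull of each facility at polynomial cost.

Two limitations should be noted. Outside explicit cases such as Proposition 1, the fixed system comes from Scheiderer's theorem. It has real coefficients, and we give no bound on its size in terms of the degree of $v$. Also, the formulations have not been tested computationally. Explicit small systems for particular variance functions and a numerical study are natural next steps.

## Appendix A. Preliminaries

A set is *SOC-representable* if it is a projection of the solution set of finitely many linear and second-order cone constraints. The *size* of a system is its number of variables plus the total dimension of its constraints.

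A constraint $a^2\le bc$, or $\|a\|^2\le bc$, always includes $b,c\ge0$ and is an SOC constraint. So is $c_1\le bc$ for a constant $c_1>0$. A strict inequality $b>0$ is written as $1\le bt$ with a new variable $t$.

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A function is semialgebraic if its graph is.

**Fact 1** (see Bochnak, Coste and Roy, 1998). Sets defined from semialgebraic sets by quantifiers over the reals are semialgebraic. The domain of a univariate semialgebraic function splits into finitely many points and open intervals such that, on each interval, the function is $C^2$ and its second derivative has constant sign.

**Fact 2** (Scheiderer, 2024, Corollary 1.4). The closed convex hull of a one-dimensional semialgebraic subset of $\mathbb R^3$ is SOC-representable. The same is then true for curves in $\mathbb R^2$, and it is trivially true for points.

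**Fact 3** (Lubin, Vielma and Zadik, 2022). Let $S=\{\xi:\exists\zeta,\ A\xi+B\zeta+b\in\mathcal K\}$, where $\mathcal K$ is a product of second-order cones and half-lines. With the convention $0S=\{0\}$, the relation $\xi\in\theta S$, $\theta\ge0$, is represented by
$$A\xi+B\zeta+\theta b\in\mathcal K,\qquad\|\xi\|^2\le\theta\tau.$$
For $\theta>0$, this follows by dividing by $\theta$. For $\theta=0$, the second constraint forces $\xi=0$, and $\zeta=0$ is feasible.
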